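# Minimax Mobile Sensor Scheduling with Repeated Visits: When Equal Peaks Characterize the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor repeats a fixed sequence of visits and chooses its dwelling times to minimize the largest Kalman–Bucy uncertainty among several targets. The known optimality condition, that the worst peaks of the targets coincide, does not determine the dwelling times once targets are revisited. We strengthen it to an exact characterization. Targets are assumed detectable and not asymptotically stable, and uncertainty is measured by a strictly monotone norm such as the trace. Suppose that each target decouples into scalar modes and that the sequence is non-crossing, as is any depth-first tour of a tree. Then an allocation is optimal for its period if and only if the peaks before *all visits* are equal, and this allocation is unique. For scalar targets, one further equation determines the optimal period. Also for scalar targets, the repetitions of non-crossing sequences are exactly the sequences on which optimality always forces all peaks to be equal.

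## I. INTRODUCTION

Inspecting a pipeline or tracking the fronts of a wildfire often requires one sensing vehicle to keep up estimates of several distant processes. In this persistent monitoring task, time spent at one target lets the uncertainty of all the others grow. When every uncertainty must stay below a safety threshold, the natural objective is the worst value over targets and over time.

Pinto, Andersson, Hendrickx and Cassandras [1] studied this objective for an agent on a network. Their main result [1, Prop. 4] says that, for a fixed visiting sequence, optimal dwelling times give all $M$ targets the same worst peak. With $N$ visits per cycle this gives $M-1$ equations for $N$ unknowns. They prove sufficiency when each target is visited once and the period is prescribed, and they ask whether the optimal cost is unimodal in the period.

The closest later work is [2], which proves unimodality for scalar targets visited once. It also extends the balancing iteration of [1] to repeated visits. The idea of evening out the several peaks of one target should be credited to it, although we know of no proof that doing so is optimal. Repeated visits are common, since a route on a line or a tree must pass through its interior targets more than once.

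The main contribution of this paper is a necessary and sufficient condition that allows repeated visits (Prop. 5). Call a sequence *non-crossing* if no two targets occur in the cyclic order $i,j,i,j$. Call a target *modal* if it decouples into scalar modes. For modal targets on a non-crossing sequence, the optimal allocation of a given period is the unique one whose $N$ peaks are all equal. We complement this result in four ways.

- For modal targets on an arbitrary sequence, a maximal peak must occur in every directed cut of a graph built from the visits of positive length (Prop. 3). The condition of [1] corresponds to the cuts around single targets.
- For scalar targets on a non-crossing sequence, we characterize the optimal period, prove unimodality, and show that aperiodic dwelling times cannot do better (Prop. 6).
- On every sequence that is not a repetition of a non-crossing one, equal peaks fail to be optimal for some scalar targets and travel times (Prop. 7).
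- For general vector states, unimodality is false. So is the monotonicity in the waiting time on which the proofs of [1], [2] rely (Prop. 8). We therefore reprove their necessary condition for strictly monotone norms, by an argument that also covers teams of agents connected through shared targets (Prop. 2).

Equalization is a familiar feature of minimax resource allocation [3] and of fair sensor scheduling without travel times [4]. Equality of all peaks is analogous to the zero-switch rule of lot scheduling, which is known not to be optimal in general [5], [6]. The form of Props. 4 and 5 follows the equioscillation theorems for interpolation nodes [7]. Our graph is the standard bipartite map of a set partition, which in the non-crossing case encodes the Kreweras complement [8], [9].

Section II sets up the model and Section III derives necessary conditions. Section IV treats non-crossing sequences, Section V contains the counterexamples, and Section VI concludes.

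## II. PROBLEM FORMULATION

There are $M\ge2$ targets. Target $i$ has dynamics $\dot\phi_i=A_i\phi_i+w_i$. While the agent dwells there, it measures $z_i=H_i\phi_i+v_i$. The noises are independent, white and Gaussian, with intensities $Q_i\succ0$ and $R_i\succ0$. Known inputs do not affect the estimation error and are omitted. The error covariance of the Kalman–Bucy filter obeys

$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i\Omega_iG_i\Omega_i,\qquad G_i=H_i'R_i^{-1}H_i,\tag{1}$$

where $\eta_i(t)=1$ while target $i$ is observed and $\eta_i(t)=0$ otherwise. The cost is

$$J=\max_iJ_i,\qquad J_i=\limsup_{t\to\infty}g_i(\|\Omega_i(t)\|).$$

The following assumptions hold throughout.

**Assumption 1.** Each pair $(A_i,H_i)$ is detectable, and $A_i$ has an eigenvalue with nonnegative real part.

**Assumption 2.** Each $g_i$ is an increasing bijection of $[0,\infty)$. The norm is strictly monotone: if $0\preceq X\preceq Y$ and $X\ne Y$, then $\|X\|<\|Y\|$.

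**Remark 1.** The trace and the Frobenius norm qualify. Although [1] does not restrict the norm, some restriction is needed. Take the spectral norm, $A_1=\mathrm{diag}(0,-1)$, $H_1=[1\ \ 0]$ and $Q_1=\mathrm{diag}(1,2c)$. The second variance tends to $c$ under every policy. Any given allocation of finite cost is therefore optimal for large $c$, while $J_1>J_2$.

### A. Periodic Policies

A visiting sequence $\mathcal Y=[y_1,\dots,y_N]$ contains every target and is extended periodically. Consecutive entries are distinct, and target $i$ occurs $N_i$ times per cycle. *Leg* $k$ is the trip from $y_k$ to $y_{k+1}$, which takes time $d_{y_k,y_{k+1}}\ge d_{\min}>0$. The legs of one cycle take total time $D$.

An *allocation* $\mathcal T=[t_1,\dots,t_N]\ge0$ lists the dwelling times. Its *totals* are $\tau_i=\sum_{y_k=i}t_k$, and its period is $T=D+\sum_i\tau_i$. We use the following known result.

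**Proposition 1** ([1, Prop. 1], [10]). *Let $\eta_i\ge0$ be piecewise constant, $T$-periodic and positive on some interval. Then (1) has a unique positive semidefinite $T$-periodic solution $\bar\Omega_i$. It is positive definite and stabilizing, and it attracts every positive semidefinite solution.*

Since $\bar\Omega_i$ is stabilizing, the implicit function theorem applies to the period map. Hence $\bar\Omega_i$ and $J_i$ depend continuously on the switching instants as long as $\tau_i>0$.

After an unobserved interval of length $s$, the covariance is at least $\int_0^se^{A_iu}Q_ie^{A_i'u}du$, which is unbounded in $s$. Thus $J_i=\infty$ when $\tau_i=0$, and the sublevel sets of $J$ are bounded. Moreover, $J_i$ is the supremum over $t$ of $g_i(\|\Omega_i(t)\|)$ for the solution starting at zero, so it is lower semicontinuous. Therefore $J$ attains its minimum over all allocations. It also attains its minimum $J^*(T)$ over those of any period $T>D$.

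We call an allocation of finite cost *locally optimal* if no sufficiently close allocation **of the same period** has lower cost. Both kinds of minimizer have this property.

## III. PROPERTIES OF AN OPTIMAL POLICY

### A. Equal Peaks Across Targets

We first treat general vector states. The argument uses only the fact that additional observation helps when nothing else is moved.

**Lemma 1.** *Let $\tilde\eta_i\ge\eta_i$ be as in Prop. 1, with the same period and with strict inequality on an interval. Then $\tilde J_i<J_i$.*

*Proof.* Drop the index $i$. The difference $\Delta=\Omega-\tilde\Omega$ of two corresponding solutions satisfies

$$\dot\Delta=F\Delta+\Delta F'+(\tilde\eta-\eta)\tilde\Omega G\tilde\Omega,\qquad F=A-\tfrac12\eta(\Omega+\tilde\Omega)G.$$

Equal initial values give $\Delta\succeq0$, so by attraction $\Delta\succeq0$ for the periodic solutions too. For these, with $\Phi$ the transition matrix of $F$,

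$$\Delta(t)\succeq\int_{t-T}^t(\tilde\eta-\eta)\,\Phi(t,u)\,\tilde\Omega G\tilde\Omega\,\Phi(t,u)'\,du .$$

The integral is nonzero because $\tilde\Omega\succ0$ and, by Assumption 1, $G\ne0$. Hence $\|\tilde\Omega(t)\|<\|\Omega(t)\|$ for every $t$. ∎

The next result says that slack at one target can be passed to all the others. It also applies to a *connected team*. By this we mean several agents following fixed sequences with a common period, such that the graph joining each agent to the targets it observes for positive time is connected. For a team, $\eta_i$ counts the agents at $i$, and the variables are the arrival and departure instants.

**Proposition 2.** *For one agent or a connected team, suppose that $J\le\rho<\infty$ and that $J_i<\rho$ for some $i$. Then there are arbitrarily close schedules of the same period with $J<\rho$. In particular, local optimality implies $J_1=\dots=J_M$.*

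*Proof.* Let $S=\{i:J_i<\rho\}$, and suppose that some target is not in $S$. By connectivity, some agent observes both a target in $S$ and a target outside $S$. It therefore has a positive-length visit to some $i\in S$ whose next positive-length visit is to some $j\notin S$.

Advance the whole trip between these two visits by a small $\epsilon$. This shortens the first visit, extends the second, and changes no other observation. By continuity $J_i$ stays below $\rho$, and by Lemma 1 $J_j$ falls below $\rho$. At most $M-1$ such steps put every target in $S$. ∎

The rest of the paper concerns one agent.

### B. Comparison from the Target's Perspective

Let $k^+$ and $k^-$ be the next and the previous visits to $y_k$. *Gap* $k$ runs from the end of visit $k$ to the start of visit $k^+$. It belongs to target $y_k$, has length $s_k$, begins with leg $k$ and ends with leg $k^+-1$. The *peak* $\rho_k$ is the value of $g_{y_k}(\|\bar\Omega_{y_k}\|)$ at the end of gap $k$. An allocation of finite cost is *balanced* if $\rho_1=\dots=\rho_N$.

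Target $i$ is *modal* if some real invertible $V$ makes $V^{-1}A_iV$, $V^{-1}Q_i(V^{-1})'$ and $V'G_iV$ diagonal. Scalar targets are modal. So are targets with $A_i=a_iI$, whatever $Q_i$ and $G_i$ are: take $V=Q_i^{1/2}O$, with $O$ orthogonal and diagonalizing $Q_i^{1/2}G_iQ_i^{1/2}$.

For a modal target, $\bar\Omega_i$ equals $V\Pi V'$ with $\Pi$ diagonal. Each diagonal entry, or *mode*, satisfies an equation

$$\dot p=f(p)-\eta_i\gamma p^2,\qquad f(p)=2ap+q,\quad q>0,\quad\gamma\ge0.$$

Modes with $\gamma=0$ are stable and constant, so we ignore them. At least one mode has $\gamma>0$.

For such a mode, let $p_-$ be the positive root of $h(p)=\gamma p^2-f(p)$. Let $p_+=-q/(2a)$ if $a<0$, and $p_+=\infty$ otherwise. Both $f$ and $h$ are positive on $I=(p_-,p_+)$. The observed and unobserved flows preserve $I$ and its closure, and a full period moves any finite endpoint into $I$. So the periodic solution lies in $I$. It rises strictly during gaps and falls strictly during visits, and consequently $J_i=\max_{y_k=i}\rho_k$.

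The ratio

$$b(p)=\frac{f(p)}{h(p)}\tag{2}$$

is strictly decreasing on $I$, since $(1/b)'=\gamma p(f+q)/f^2>0$.

We use the coordinate $x=W(p)$, where $W'=1/h$. A visit of length $t$ maps $x$ to $x-t$. A gap of length $s$ maps $x$ to a value $\Gamma(x,s)$ that increases with $s$. If the gap takes $\underline p$ to $\bar p$, then $\partial\bar p/\partial\underline p=f(\bar p)/f(\underline p)$, and so

$$\frac{\partial\Gamma}{\partial x}=\frac{b(\bar p)}{b(\underline p)}\in(0,1).\tag{3}$$

Thus recent observation is worth more than older observation. The next lemma makes this precise for all modes at once.

**Lemma 2.** *Let $\mathcal T$ and $\tilde{\mathcal T}$ have finite cost. Number the visits to one modal target consecutively by the integers, with gap $m$ following visit $m$. Suppose that $\tilde s_m\ge s_m$ for all $m$, and that the sums*

$$E_m=\sum_{l=0}^m(t_{n-l}-\tilde t_{n-l}),\qquad m\ge0,$$

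*are nonnegative and not all zero. Then $\tilde\rho_n>\rho_n$.*

*Proof.* Fix a mode with $\gamma>0$. Its coordinate at the end of gap $m$ satisfies $x_m=\Gamma(x_{m-1}-t_m,s_m)$. By (3), the mean value theorem and monotonicity in $s$,

$$\tilde x_m-x_m\ge\kappa_m(\tilde x_{m-1}-x_{m-1}+t_m-\tilde t_m)$$

for a periodic sequence $\kappa_m\in(0,1)$. The products $\omega_m=\kappa_n\cdots\kappa_{n-m}$ decrease strictly and tend to zero geometrically. Iterating and summing by parts gives

$$\tilde x_n-x_n\ge\sum_{m\ge0}\omega_m(t_{n-m}-\tilde t_{n-m})=\sum_{m\ge0}(\omega_m-\omega_{m+1})E_m>0.$$

This holds for every such mode, so Assumption 2 gives the claim. ∎

### C. A Stronger Necessary Condition

The map $\psi(k)=k^+-1$ permutes the indices modulo $N$. We call its cycles *loops*, because the legs in each of them form a closed walk.

The *loop graph* $\mathcal L$ has the targets and the loops as vertices. For each $k$ modulo $N$ it has an arc, also called $k$, from $y_k$ to the loop containing $k$. A *directed cut* is the set of arcs entering a nonempty proper vertex set $Z$ that no arc leaves.

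Note that $\mathcal Y$ is non-crossing exactly when, for all $i\ne j$, all visits to $j$ lie in one gap of $i$, modulo the period. Examples are single-visit cycles, back-and-forth sweeps of a line, and depth-first tours of trees.

**Lemma 3.** *The graph $\mathcal L$ is connected when directions are ignored. If $\mathcal Y$ is non-crossing, each single arc is a directed cut, and so $\mathcal L$ is a tree.*

*Proof.* The loop containing $k$ is joined to $y_k$ by arc $k$ and to $y_{k+1}$ by arc $(k+1)^-$. This proves connectivity.

Let $\mathcal Y$ be non-crossing, and let $S_k$ be the set of targets visited during gap $k$. These targets are visited nowhere else. Hence $\{k,\dots,k^+-1\}$ is invariant under $\psi$ and is a union of loops. Let $Z$ consist of these loops and of $S_k$. Arc $k$ enters $Z$, the arcs $k+1,\dots,k^+-1$ have both ends in $Z$, and the other arcs have neither end in $Z$. ∎

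We can now say where the maximal peaks must lie.

**Proposition 3.** *Let the targets be modal, let $\mathcal Y$ be arbitrary, and let $\mathcal T$ be locally optimal with cost $\rho$. If $C$ is a directed cut and $t_k>0$ for all $k\in C$, then $\rho_k=\rho$ for some $k\in C$.*

*Proof.* Suppose that $\rho_k<\rho$ on $C$, and let $Z$ define the cut. Put $\chi_k=1$ if the loop containing $k$ is in $Z$, and $\chi_k=0$ otherwise. Advance each leg $k$ by $\epsilon\chi_k$.

Since $\chi_k=\chi_{k^+-1}$, all gap lengths are preserved. The new allocation $\mathcal T^\epsilon$ is

$$t_k^\epsilon=t_k-\epsilon\chi_k+\epsilon\chi_{k^-}.$$

A dwelling time decreases only if $\chi_k=1$ and $\chi_{k^-}=0$. In that case $y_k\notin Z$, since no arc leaves $Z$, and so $k\in C$. Hence $\mathcal T^\epsilon\ge0$ for small $\epsilon$. Its period and totals are those of $\mathcal T$.

For a target with no arc in $C$, $\chi$ is constant over its gaps, so its peaks are unchanged. Now take a target $i$ with an arc in $C$, which exists by Lemma 3. Its gaps with $\chi=1$ are exactly its arcs in $C$, and their peaks stay below $\rho$ by continuity.

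For any other gap $n$ of $i$, apply Lemma 2 to the ordered pair $(\mathcal T^\epsilon,\mathcal T)$. In the numbering of that lemma, $E_m=\epsilon\chi_{n-m-1}$. These sums are nonnegative and not all zero, so $\rho_n^\epsilon<\rho_n\le\rho$.

Thus $\mathcal T^\epsilon$ has $J\le\rho$ and $J_i<\rho$. By Prop. 2, this contradicts local optimality. ∎

**Remark 2.** Visits of length zero may be deleted beforehand, merging the adjacent legs, and the proof then applies to every directed cut. Taking for $Z$ all vertices but one target recovers [1, Prop. 4] for modal targets. Other cuts give new information even on crossing sequences. For $\mathcal Y=[1,2,1,3,1,2]$, the loops are $\{1,2,5,6\}$ and $\{3,4\}$, and arc 3 alone is a cut. So if $t_3>0$, target 1 attains the maximum when the agent returns from target 3.

## IV. OPTIMAL MONITORING ON NON-CROSSING SEQUENCES

### A. Optimal Dwelling Times for a Given Period

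Sufficiency rests on the following fact: every change of dwelling times that preserves the period raises some peak.

**Proposition 4.** *Let the targets be modal and $\mathcal Y$ non-crossing. If $\mathcal T\ne\tilde{\mathcal T}$ have finite cost and the same period, then $\tilde\rho_k>\rho_k$ for some $k$.*

*Proof.* Put $\sigma_k=\tilde s_k-s_k$ and $e_k=t_k-\tilde t_k$. The visits and gaps of each target fill one period, so

$$\sum_{y_k=i}e_k=\sum_{y_k=i}\sigma_k.\tag{4}$$

Let $\xi_k$ be the delay of leg $k$ in $\tilde{\mathcal T}$ relative to $\mathcal T$. It is $N$-periodic, and $\sigma_k=\xi_{\psi(k)}-\xi_k$. Hence $\sigma$ sums to zero over each loop.

We first find a target on whose visits $\sigma\ge0$ and $e\not\equiv0$. If $\sigma\equiv0$, any target whose dwelling times differ will do.

Otherwise some arc has $\sigma>0$, and we move along it to its target. If this target has a negative arc, we follow that arc to a loop. That loop has a positive arc, which we follow to its target, and so on. Consecutive arcs have opposite signs, so the walk never backtracks. Since $\mathcal L$ is a finite tree, it stops at a target with a positive arc and no negative arc. By (4), $e\not\equiv0$ there.

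Number the visits to this target $i$ consecutively. Define $\Sigma_0=0$ and $\Sigma_m-\Sigma_{m-1}=e_m$ for all integers $m$. By (4), $\Sigma_{m-N_i}\le\Sigma_m$. As in the classical cycle lemma, choose $n\in\{1,\dots,N_i\}$ maximizing $\Sigma_n$. Then $\Sigma_n\ge\Sigma_m$ for every $m\le n$. The sums $E_m=\Sigma_n-\Sigma_{n-m-1}$ are therefore nonnegative and not all zero, and Lemma 2 applies. ∎

Our main result follows.

**Proposition 5.** *Let the targets be modal, let $\mathcal Y$ be non-crossing, and let $T>D$. For an allocation of period $T$, the following are equivalent:*

*(a) it is balanced;*

*(b) it is locally optimal;*

*(c) its cost is $J^*(T)$.*

*Exactly one allocation has these properties, and all its dwelling times are positive. Every allocation of period $T$ and finite cost satisfies*

$$\min_k\rho_k\le J^*(T)\le\max_k\rho_k.\tag{5}$$

*Proof.* Clearly (c) implies (b). Assume (b). If $t_k>0$, then $\rho_k=J$ by Lemma 3 and Prop. 3. This forces $t_{k^+}>0$, since otherwise the uncertainty would keep rising and give $\rho_{k^+}>J$. Every target has a positive visit. By induction, all dwelling times are positive and (a) holds.

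By Prop. 4, each of two distinct balanced allocations would have a higher cost than the other. So there is at most one. A minimizer exists and is balanced, which shows that (a) implies (c) and proves uniqueness.

The upper bound in (5) is immediate. The lower bound follows from Prop. 4 with $\tilde{\mathcal T}$ the minimizer. ∎

**Remark 3.** By (5), the spread of the peaks bounds the optimality gap. This gives any balancing iteration a derivative-free stopping rule.

### B. Optimal Period for Scalar Targets

In this subsection the targets are scalar and, after rescaling $g_i$, the norm is the absolute value.

Consider a level $\rho$ such that $P_i=g_i^{-1}(\rho)$ exceeds the value $p_-$ of target $i$, for every $i$. Every finite cost is such a level. Let $\underline p_i(s)$ be the variance from which a gap of length $s$ leads to $P_i$. Define

$$\beta_i(s)=W_i(P_i)-W_i(\underline p_i(s)),$$

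and set $\beta_i(s)=\infty$ if no such variance exceeds $p_-$. This is the dwelling time that exactly pays for the following gap.

Since $\underline p_i'=-f(\underline p_i)$, we have $\beta_i'(s)=b_i(\underline p_i(s))$, which is positive and strictly increasing. Thus $\beta_i$ is smooth and strictly convex where it is finite. It tends to infinity at the end of that range, because $p_-$ is a simple root of $h$.

**Lemma 4.** *The following hold for any sequence and any scalar target $i$.*

*(a) If $J_i\le\rho$, then $\tau_i\ge\sum_{y_k=i}\beta_i(s_k)$. Equality holds exactly when all peaks of $i$ equal $\rho$, and then $t_k=\beta_i(s_k)$ at each of its visits.*

*(b) If $t_k\ge\beta_i(s_k)$ at every visit to $i$, then $J_i\le\rho$. If one of these inequalities is strict, then $J_i<\rho$.*

*Proof.* (a) Let $\underline x_k$ be the coordinate at the start of gap $k$. Periodicity gives

$$\tau_i=\sum_{y_k=i}\big(\Gamma(\underline x_k,s_k)-\underline x_k\big).$$

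By (3), each term is strictly decreasing in $\underline x_k$. The condition $\rho_k\le\rho$ means $\underline x_k\le W_i(\underline p_i(s_k))$, and at equality the term equals $\beta_i(s_k)$. If all peaks equal $\rho$, visit $k$ lowers the variance from $P_i$ to $\underline p_i(s_k)$, which takes time $\beta_i(s_k)$.

(b) A variance at most $P_i$ at the start of visit $k$ is at most $P_i$ at the start of visit $k^+$. By attraction, the periodic solution obeys this bound. A strict inequality at visit $k$ gives $\rho_k<\rho$, and strictness passes from each peak to the next. ∎

On a non-crossing sequence the gap lengths depend only on the totals:

$$s_k(\tau)=L_k+\sum_{j\in S_k}\tau_j,$$

where $L_k$ is the travel time within gap $k$. Define

$$B_i(\tau)=\sum_{y_k=i}\beta_i(s_k(\tau)),\qquad\mathcal C_\rho=\{\tau\ge0:\ B(\tau)\le\tau\}.$$

The set $\mathcal C_\rho$ is convex, and it consists exactly of the totals of allocations with $J\le\rho$. One inclusion is Lemma 4(a). For the other, apply Lemma 4(b) to

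$$t_k=\beta_i(s_k(\tau))+\frac{\tau_i-B_i(\tau)}{N_i},\qquad i=y_k.\tag{6}$$

The identities $\sum_{y_k=i}s_k=D+\sum_{j\ne i}\tau_j$ show that the gap lengths determine $\tau$. Hence $\lambda'B$ is strictly convex, where finite, for every vector $\lambda>0$.

At a balanced allocation of cost $\rho$, the Jacobian of $B$ is the matrix $K$ with

$$K_{ii}=0,\qquad K_{ij}=b_i(\underline P_{ij})>0\quad(j\ne i).$$

Here $\underline P_{ij}$ is the variance of target $i$ at the start of its gap containing $j$.

**Proposition 6.** *Let the targets be scalar and $\mathcal Y$ non-crossing, and let the period be free.*

*(a) The cost $J$ has exactly one local minimizer of finite cost, and it is the global minimizer. An allocation is this minimizer if and only if it is balanced and $K$ has spectral radius one.*

*(b) The function $J^*(T)$ decreases strictly up to the optimal period and increases strictly afterwards.*

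*(c) No policy that follows $\mathcal Y$ forever, with arbitrary and possibly aperiodic dwelling times, has lower cost. On any $r$-fold repetition of $\mathcal Y$, every global minimizer is balanced.*

*Proof.* (a) Let $\mathcal T$ be balanced, with cost $\rho$ and totals $\tau^*$, so that $B(\tau^*)=\tau^*$. The matrix $K$ is nonnegative and irreducible. Its spectral radius $\mu$ therefore has positive left and right eigenvectors $\lambda$ and $z$.

If $\mu=1$, the strictly convex function $\lambda'(B(\tau)-\tau)$ has value zero and gradient zero at $\tau^*$. Hence $\mathcal C_\rho=\{\tau^*\}$. Any allocation with $J\le\rho$ then has the same gap lengths as $\mathcal T$ and attains equality in Lemma 4(a), so it equals $\mathcal T$. Thus $\mathcal T$ is the unique global minimizer.

If $\mu\ne1$, put $\tau=\tau^*+\epsilon(1-\mu)z$. For small $\epsilon>0$,

$$\tau-B(\tau)=\epsilon(1-\mu)^2z+O(\epsilon^2)>0.$$

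The allocation (6) is close to $\mathcal T$ and has $J<\rho$ by Lemma 4(b). So $\mathcal T$ is not a local minimizer. A global minimizer exists, and every local minimizer is balanced by Prop. 5, so (a) follows.

(b) Let $D<T_1<T<T_2$ and $\rho=\max\{J^*(T_1),J^*(T_2)\}$. The optimal totals for $T_1$ and $T_2$ are distinct points of $\mathcal C_\rho$. Their convex combination $\tau$ of period $T$ lies in $\mathcal C_\rho$. Strict convexity gives $B_i(\tau)<\tau_i$ for some $i$. By (6), Lemma 4(b) and Prop. 2, $J^*(T)<\rho$. Taking $T_1$ or $T_2$ to be the optimal period proves (b).

(c) Suppose that some policy costs less than $\min J$. Choose a level $\rho<\min J$ above that cost and close to $\min J$.

A variance at most $p_-$ does not fall during visits, and every gap adds at least $Q_id_{\min}$ to the variance. So after finitely many rounds, the variance of $i$ at each arrival lies in the compact interval $[p_-+Q_id_{\min},P_i]$. The dwelling times are then bounded, since each lies in a gap of another target.

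Let $\bar\tau$ be the average totals over the next $n$ rounds. The telescoping sum in Lemma 4(a) now has a bounded boundary term. The average length of gap $k$ over these rounds is $s_k(\bar\tau)+O(1/n)$. Jensen's inequality gives

$$\bar\tau_i\ge\sum_{y_k=i}\beta_i\big(s_k(\bar\tau)+O(1/n)\big)-O(1/n).$$

Any limit point of $\bar\tau$ therefore lies in $\mathcal C_\rho$. This is a contradiction, since $\mathcal C_\rho$ is empty.

For a global minimizer on an $r$-fold repetition, take $\rho=\min J$ and $n=r$. The same inequalities hold without error terms, so $\bar\tau\in\mathcal C_\rho=\{\tau^*\}$. Since $B(\tau^*)=\tau^*$, equality holds in Lemma 4(a), and the allocation is balanced. ∎

**Remark 4.** The optimal cost can be found by bisection on $\rho$, testing at each step whether the convex set $\mathcal C_\rho\subset\mathbb R^M$ is empty.

For a single-visit cycle, let $\underline P_i$ be the variance of target $i$ when the agent leaves it. The equation $Kz=z$ reads $z_i=\frac{b_i}{1+b_i}\sum_jz_j$, with $b_i$ evaluated at $\underline P_i$. By (2), the condition on the period becomes

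$$\sum_{i=1}^M\frac{2A_i\underline P_i+Q_i}{G_i\underline P_i^2}=1.$$

The $i$-th term is the fraction of time that an infinitely fast sensor would need to hold target $i$ at $\underline P_i$.

## V. COUNTEREXAMPLES

### A. Crossing Sequences

Prop. 6(c) covers all the sequences it possibly can. Below, "repetition" includes the case $r=1$.

**Proposition 7.** *For a sequence $\mathcal Y$, the following are equivalent:*

*(a) $\mathcal Y$ is a repetition of a non-crossing sequence;*

*(b) for all scalar targets and symmetric travel times, every global minimizer of $J$ is balanced;*

*(c) for all such data, some global minimizer is balanced.*

*Proof.* By Prop. 6(c), (a) implies (b), and clearly (b) implies (c). We assume that (a) fails and construct data violating (c).

*Step 1: two unequal gaps.* We claim that there are $i\ne j$ and two gaps of $j$, both containing $i$, in which some target occurs a different number of times. Suppose not.

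Let $r(i,j)$ be the number of gaps of $j$ that contain $i$. It counts the runs of either letter in the cyclic subsequence on $\{i,j\}$, so it is symmetric. If $i$ and $l$ are consecutive somewhere in $\mathcal Y$ and $j\notin\{i,l\}$, then they share a gap of $j$. By supposition they then occur in the same gaps of $j$, so $r(i,j)=r(l,j)$.

The graph of consecutive targets is connected. Any unordered pair of distinct vertices can be turned into any other by moving one member at a time along an edge, keeping the members distinct. Indeed, if a simple path is blocked by the other member, that member moves to the destination first, and the first member takes its place. Hence $r(i,j)$ is a constant $r$.

By supposition, the subsequence on $\{i,j\}$ now alternates runs of exactly $N_i/r$ and $N_j/r$ letters. Map each visit to a target $i$ to the $(N_i/r)$-th next visit to $i$. This bijection of the integers preserves order on every pair of targets, so it is a translation, necessarily by $N/r$. Thus $\mathcal Y$ repeats a sequence with one run of each letter in every pair. Such a sequence is non-crossing, a contradiction.

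Choose travel times $d_{u,v}=\alpha_u+\alpha_v$. A gap $k$ of $j$ that contains each target $l$ exactly $n_l$ times has $L_k=2\alpha_j+2\sum_ln_l\alpha_l$. For suitable $\alpha>0$, two gaps $k_1,k_2$ of $j$ containing $i$ therefore satisfy $L_{k_1}>L_{k_2}$.

*Step 2: the targets.* Fix $0<\theta<1/M$ so small that

$$\frac{M\theta D+MN\sqrt\theta}{1-M\theta}<L_{k_1}-L_{k_2}.\tag{7}$$

Let every $g_l$ be the identity. Give target $j$ the equation $\dot p=1-\eta_jp^2$. Give each $l\ne j$ the equation $\dot p=\delta(1-\eta_lp^2/\theta)$, where $\delta>0$.

For $l\ne j$, periodicity gives $\int_0^T\eta_lp^2\,dt=\theta T$, and $\max p-\min p\le\delta T$. Hence

$$\sqrt{\theta T/\tau_l}\le J_l\le\sqrt{\theta T/\tau_l}+\delta T.\tag{8}$$

As $\delta\to0$, the optimal cost $\rho^\delta$ therefore tends to $\rho=\inf J^0\ge1$, where

$$J^0=\max\Big\{J_j,\ \max_{l\ne j}\sqrt{\theta T/\tau_l}\Big\}.$$

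Suppose that balanced global minimizers exist along a sequence $\delta\to0$. They are bounded, because the gaps of $j$ are shorter than $\rho^\delta$ and $T\le(\rho^\delta)^2\tau_l/\theta$ for $l\neq j$. Integrating between two consecutive equal peaks gives $t_k\ge\theta d_{\min}/(\rho^\delta)^2$ for all $k$.

A subsequence thus converges to an allocation with positive dwelling times. In this allocation all peaks of $j$ equal $\rho$, so $t_k=\beta_j(s_k)$ at the visits to $j$. By (8), each $l\ne j$ has the share $\tau_l/T=\vartheta$, where $\vartheta=\theta/\rho^2\le\theta$.

*Step 3: improving the limit.* Consider perturbations that change the dwelling times away from $j$ and then reset $t_k=\beta_j(s_k)$ at $j$. None of them can raise all the shares $\tau_l/T$, $l\ne j$. Otherwise a little extra time at $j$ would give $J^0<\rho$, by Lemma 4(b).

For a gap $k$ of $j$, write $b_k=\beta_j'(s_k)=1/(\underline p_k^2-1)$, where $\underline p_k$ is the variance at its start. Shortening a visit inside this gap by $\epsilon$ lowers $T$ by $(1+b_k)\epsilon+o(\epsilon)$. This would raise all shares if $(1+b_k)\vartheta>1$. Hence $b_k\le1/\vartheta$, and

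$$t_k\le\operatorname{arccoth}\underline p_k=\operatorname{arcsinh}\sqrt{b_k}\le\vartheta^{-1/2}.$$

The total dwelling time $U$ away from $j$ thus satisfies

$$U=(M-1)\vartheta T\le M\theta(D+U)+MN\sqrt\theta.$$

By (7), $U<L_{k_1}-L_{k_2}$. It follows that $s_{k_1}>s_{k_2}$ and $b_{k_1}>b_{k_2}$.

Now move an amount $\epsilon$ of the dwelling time of $i$ from gap $k_1$ to gap $k_2$. Every $\tau_l$ with $l\ne j$ is unchanged, while $T$ falls by $(b_{k_1}-b_{k_2})\epsilon+o(\epsilon)$. All shares rise, a contradiction. So for small $\delta$ no global minimizer is balanced. ∎

### B. Oscillating Targets

The last example shows that the monotonicity used for modal targets does not extend to all vector states. It also answers the unimodality question of [1] in the negative. Take the observable target

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Q=I,\qquad H=[1\ \ 0],\qquad R=1,\tag{9}$$

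with uncertainty $\operatorname{tr}\Omega$.

**Proposition 8.** *(a) For the target (9), visited once per cycle, lengthening the gap while keeping the dwelling time fixed can lower the peak uncertainty.*

*(b) Consider a single-visit cycle through $M$ such targets, with $D=1$. For every $n_0$ and all sufficiently large $M$,*

$$J^*\big((n+\tfrac12)\pi\big)<\min\{J^*(n\pi),\,J^*((n+1)\pi)\},\qquad n=1,\dots,n_0.$$

*In particular, $J^*(T)$ is not unimodal for large $M$.*

*Proof.* Let target $i$ be observed during $[0,t]$ modulo $T$. The rotated state $\zeta(u)=e^{-Au}\phi(u)$ is a standard planar Brownian motion. It is measured along $c(u)=(\cos u,\sin u)'$. Its error covariance $X$ has the same trace as $\Omega$, and $Y=X^{-1}$ satisfies $\dot Y=-Y^2+\eta cc'$.

If $T=n\pi$, the steady-state $Y$ is $T$-periodic, and its eigenvalues are at least $1/J_i$. Integrating the $(2,2)$ entry over a period gives

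$$\frac{T}{J_i^2}\le\int_0^T(Y^2)_{22}\,du=\int_0^t\sin^2u\,du\le\frac{t^3}{3}.$$

Hence

$$J_i\ge\sqrt{3T/t^3}.\tag{10}$$

If $T=(n+\frac12)\pi$, then $c(u+T)\perp c(u)$. At a time $u_0$, let $E$ be the union of the last two completed visits. Then $E\subset[u_0-3T,u_0]$ and $\int_Ecc'\,du=tI$. The estimator $t^{-1}\int_Ecz\,du$ of $\zeta(u_0)$ has error

$$\frac1t\int_Ecc'\big(\zeta(u)-\zeta(u_0)\big)\,du+\frac1t\int_Ecv\,du.$$

The two terms are independent. The first has mean square at most $12T$ by Minkowski's inequality, and the second has mean square $2/t$. The Kalman–Bucy filter does at least as well, so

$$J_i\le12T+2/t.\tag{11}$$

For (a), compare (10) at $T=\pi$ with (11) at $T=3\pi/2$, for small $t$.

For (b), some target has $t\le T/M$, so (10) gives $J^*(n\pi)\ge\sqrt3\,M^{3/2}/(n\pi)$. At $T=(n+\frac12)\pi$, equal dwelling times and (11) give $J^*(T)\le12T+2M/(T-1)$. The claim follows as $M\to\infty$. ∎

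**Remark 5.** Part (a) contradicts the combination of Lemma 2 and Prop. 3 in [1], and that of Lemma 2 and Prop. 2 in [2]. The equal-peak conclusion of [1] nevertheless holds under Assumptions 1 and 2, by our Prop. 2.

## VI. CONCLUSION AND FUTURE WORK

For modal targets on a non-crossing sequence, equality of all peaks is necessary and sufficient for optimality at a given period, and it determines the dwelling times uniquely. For scalar targets on such a sequence, a spectral condition also determines the period. For scalar targets, equal peaks are guaranteed at the optimum on exactly the repetitions of non-crossing sequences.

Three questions remain open. We do not know whether $J^*(T)$ is unimodal for modal vector targets on non-crossing sequences. For general crossing sequences and for non-modal targets we have only necessary conditions. Finally, we have kept the visiting sequence fixed, and the convex sets $\mathcal C_\rho$ may help in searching for a good non-crossing one.
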